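\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\inte}{int}

\title{Exact Error Bound Moduli for Lipschitz Perturbations of Semi-infinite Convex Constraint Systems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst error bound modulus, global and local, that a semi-infinite convex system in a Banach space can have after its constraints are perturbed independently by Lipschitz functions of a given size. The formulas are primal and hold for every size of perturbation. They involve only the modulus of the nominal system and minimax problems built from the directional derivatives of its nearly active constraints. This sharpens the global stability theorem of Wei, Th\'era and Yao to an identity. It also shows that the inclusions between active index sets and the convexity of the perturbed system, both assumed in that theorem, can be deleted. We further identify a type of stability characterized by their boundary condition alone, compute the radius of stability of nonconvex systems, and obtain a necessary and sufficient condition for the stability of Hoffman's constants.
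\end{abstract}

\section{Introduction}

We study how much of the error bound of a semi-infinite convex system survives when each of its constraints is perturbed. The system is
\begin{equation}\label{sys}
f_t(x)\le 0\quad\text{for all } t\in T,
\end{equation}
where $x$ ranges over a Banach space $\X$, the index set $T$ is a compact Hausdorff space, and $F(t,x):=f_t(x)$ is jointly continuous and convex in $x$. Its global error bound modulus $\Er F$ is the largest $c$ such that, at every point, the greatest constraint violation is at least $c$ times the distance to the solution set $S_F$.

Hoffman \cite{Hof} proved that this modulus is positive for every consistent finite linear system. Robinson \cite{Rob} did so for convex systems with a Slater point and a bounded solution set. We refer to \cite{Pang} for the role of such estimates in optimization, and to \cite{Han} for recent primal characterizations.

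The modulus can collapse under arbitrarily small changes of the data. In 1994, Luo and Tseng \cite{LT} described the finite linear systems for which this does not happen. Deng \cite{Deng} treated convex systems in 1998, and Az\'e and Corvellec \cite{AC} examined the sensitivity of Hoffman's constants in 2002. In 2010, Ngai, Kruger and Th\'era \cite{NKT,KNT} obtained subdifferential criteria for semi-infinite convex systems. Local results beyond convexity are due to Zheng and Wei \cite{ZW} and to Zheng and Ng \cite{ZN}. In 2018, Kruger, L\'opez and Th\'era \cite{KLT} computed the radius of local error bounds of one convex inequality and estimated the global radius. Wei, Th\'era and Yao \cite{WTY22,WTY,WTY25} then gave criteria in terms of directional derivatives.

Our starting point is \cite[Theorem 3.2]{WTY}. It characterizes the existence of $c,\eps>0$ such that $\Er G\ge c$ for every system $G=(g_t)$ with $\sup_t\Lip(g_t-f_t)<\eps$ that meets three further requirements:
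\begin{itemize}
\item[(R1)] every $g_t$ is convex;
\item[(R2)] at each point, the active index set of $G$ is contained in that of $F$ if a certain minimax value is negative, and contains it if that value is positive;
\item[(R3)] $g_t(z)=f_t(z)$ for all $t$, at some boundary point $z$ of $S_F$.
\end{itemize}
Requirement (R2) is severe. For the system $x_1\le0$, $x_2\le 0$, it forbids replacing the function $x_1$ by $(1+s)x_1$, however small $s>0$ is. Moreover, the theorem does not identify the best $c$ for a given $\eps$.

We drop (R1) and (R2), replace (R3) by a general tolerance $|g_t-f_t|\le w$, and prove that
\begin{equation}\label{intro}
\inf_G \Er G=\big[\min\{\Er F,\beta(w)\}-\eps\big]_+ .
\end{equation}
Here $\beta(w)$ is the least rate of common descent of a set of constraints whose values are within the tolerance of zero. The identity holds in particular for $w=\delta+\eps\|\cdot-z\|$, with any $z\in S_F$ and any $\eps,\delta\ge0$ (Theorem \ref{thG}), and it has a local counterpart (Theorem \ref{thL}). We deduce that the condition of \cite{WTY} characterizes stability without (R1) and (R2), and that uniformity of $c$ is then automatic (Theorem \ref{thQ}).

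For a single inequality, a forerunner of $\beta(w)$ is the quantity $\tau(f,x,\eps,\delta)$ of \cite[(29)]{KLT}, which is used there to control convex additive perturbations. Destroying a local error bound by Lipschitz perturbations fitted to a sequence of points is a known technique in the theory of metric subregularity \cite{Gfr,DGKO}, and our upper estimates are in that spirit. The main new step is the matching lower estimate for systems, Proposition \ref{low}.

Section 2 collects notation and known facts. Section 3 contains the main theorems, their proofs and two consequences. Section 4 concerns Hoffman's constants, and Section 5 contains closing remarks. Statement numbers from \cite{KLT,WTY,WTY25} refer to the arXiv versions.

\section{Preliminaries}

Throughout, $\X\ne\{0\}$ is a real Banach space and $T$ is a nonempty compact Hausdorff space. We write $\BB(x,r)$ for the open ball, $\dd(x,D)$ for the distance to a set, $\Lip(p)$ for the Lipschitz constant on $\X$, and $[s]_+:=\max\{s,0\}$. The infimum of the empty set is $+\infty$.

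A \emph{system} is a continuous function $F:T\times\X\to\R$. It is \emph{convex} if each $f_t:=F(t,\cdot)$ is convex. Put
\[
f(x):=\max_{t\in T}f_t(x),\qquad T_f(x):=\{t:f_t(x)=f(x)\},\qquad S_F:=\{x:f(x)\le0\}.
\]
Compactness of $T$ gives $\max_t|f_t(y)-f_t(x)|\to0$ as $y\to x$, so $f$ is continuous. The global modulus, and the local modulus at $z\in S_F$, are
\[
\Er F:=\inf_{x\notin S_F}\frac{f(x)}{\dd(x,S_F)},\qquad
\Er F(z):=\liminf_{x\to z,\ x\notin S_F}\frac{f(x)}{\dd(x,S_F)} .
\]
Thus $\Er F=0$ when $S_F=\emptyset$. For another system $G$ we use $g_t$, $g$ and $S_G$ in the same way.

Let $F$ be convex, and denote one-sided directional derivatives by $d^+$. We use the classical formula
\begin{equation}\label{max}
d^+f(x,h)=\sup_{t\in T_f(x)}d^+f_t(x,h)
\end{equation}
(see \cite[Theorem 2.4.18]{Zal} for its subdifferential form). For a nonempty compact set $J\subseteq T$, define
\[
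\theta(x,J):=\inf_{\|h\|=1}\sup_{t\in J}d^+f_t(x,h),\qquad
\varphi_{x,J}(y):=\max_{t\in J}\big(f_t(y)-f_t(x)\big).
\]
Every index in $J$ is active for $\varphi_{x,J}$ at $x$. Hence \eqref{max} and the monotonicity of difference quotients give
\begin{equation}\label{theta}
\theta(x,J)=\inf_{y\ne x}\frac{\varphi_{x,J}(y)}{\|y-x\|}=\liminf_{y\to x,\ y\neq x}\frac{\varphi_{x,J}(y)}{\|y-x\|}.
\end{equation}
In the same way,
\[
\gamma(x):=\theta(x,T_f(x))=\inf_{y\ne x}\frac{f(y)-f(x)}{\|y-x\|}.
\]
If $\emptyset\neq S_F\neq\X$, then
\begin{equation}\label{known}
\Er F=\inf_{f(x)>0}\big(-\gamma(x)\big)\ \ge\ \tau_F:=\inf_{z\in\bdry S_F}|\gamma(z)| ;
\end{equation}
see \cite[Proposition 3.1 and Corollary 3.3]{WTY}, or \cite[Theorem 22]{KNT} for the dual form. When $F$ is not convex, we take the lower limit in \eqref{theta} as the definition of $\theta(x,J)$.

We use Ekeland's principle \cite{Eke} in the following form. Let $\psi$ be continuous and bounded below on a closed set $D\subseteq\X$, and let $x_0\in D$ and $\lambda>0$. Then some $x\in D$ satisfies
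\[
\psi(x)+\lambda\|x-x_0\|\le\psi(x_0)\quad\text{and}\quad \psi(y)\ge\psi(x)-\lambda\|y-x\|\quad\text{for all }y\in D .
\]

\section{Exact Error Bound Moduli for Perturbed Constraint Systems}

Let $\eps\ge0$. An \emph{$\eps$-tolerance} is a function $w:\X\to[0,+\infty)$ with $\Lip(w)\le\eps$. We denote by $\PP(w,\eps)$ the set of all systems $G$, convex or not, such that
\begin{equation}\label{class}
|g_t-f_t|\le w\quad\text{and}\quad \Lip(g_t-f_t)\le\eps\qquad\text{for all }t\in T.
\end{equation}
The Lipschitz condition on $w$ costs nothing. Indeed, an arbitrary function $v\ge0$ defines the same class as the $\eps$-tolerance
\begin{equation}\label{env}
v_\eps(x):=\inf_{u\in\X}\big(v(u)+\eps\|u-x\|\big).
\end{equation}
For $w=\delta+\eps\|\cdot-z\|$, the first condition in \eqref{class} reduces to $|g_t(z)-f_t(z)|\le\delta$. When $\delta=0$ we write
\[
w_{z,\eps}:=\eps\|\cdot-z\|,\qquad \PP_z(\eps):=\PP(w_{z,\eps},\eps).
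\]
Every perturbation allowed in \cite[Theorem 3.2]{WTY} belongs to $\PP_z(\eps)$ for some $z\in\bdry S_F$.

A pair $(x,J)$, with $x\in\X$ and $J\subseteq T$ nonempty and compact, is called \emph{$w$-admissible} if
\begin{equation}\label{adm}
f(x)<w(x)\quad\text{and}\quad f_t(x)>-w(x)\quad\text{for all }t\in J.
\end{equation}
In other words, $x$ is feasible and the constraints in $J$ are binding, both up to the tolerance. Set
\[
\beta(w):=\inf\{-\theta(x,J):(x,J)\text{ is $w$-admissible}\}.
\]

Our main result gives the worst global modulus.

\begin{theorem}\label{thG}
Let $F$ be a convex system with $\emptyset\ne S_F\ne\X$, let $\eps\ge0$, and let $w$ be an $\eps$-tolerance. Then
\begin{equation}\label{two}
\big[\min\{\Er F,\beta(w)\}-\eps\big]_+\le\inf_{G\in\PP(w,\eps)}\Er G\le\big[\beta(w)-\eps\big]_+ .
\end{equation}
If $w\ge\eps\,\dd(\cdot,S_F)$, or if $w>0$ on $\bdry S_F$, then
\begin{equation}\label{exact}
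\inf_{G\in\PP(w,\eps)}\Er G=\big[\min\{\Er F,\beta(w)\}-\eps\big]_+ .
\end{equation}
In particular, \eqref{exact} holds for $w=\delta+\eps\|\cdot-z\|$ with any $z\in S_F$ and $\delta\ge0$.
\end{theorem}

For the local modulus, only the admissible pairs near the reference point matter.

\begin{theorem}\label{thL}
Let $F$ be a convex system, $z\in\bdry S_F$ and $\eps>0$. Put
\[
\beta_{\rm loc}:=\lim_{r\downarrow0}\ \inf\{-\theta(x,J):(x,J)\text{ is $w_{z,\eps}$-admissible},\ \|x-z\|<r\}.
\]
Then
\[
\inf_{G\in\PP_z(\eps)}\Er G(z)=\big[\min\{\Er F(z),\beta_{\rm loc}\}-\eps\big]_+ .
\]
\end{theorem}

In the next theorem, statement (i) is statement (i) of \cite[Theorem 3.2]{WTY}.

\begin{theorem}\label{thQ}
For a convex system $F$ with $\emptyset\ne S_F\ne\X$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] There is $\tau>0$ such that $\tau_F\ge\tau$, and such that $\liminf_k|\gamma(y_k)|\ge\tau$ whenever $y_k\in\inte S_F$, $z_k\in\bdry S_F$ and $f(y_k)/\|y_k-z_k\|\to0$.
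\item[\rm(ii)] There are $c,\eps>0$ such that $\Er G\ge c$ for all $z\in\bdry S_F$ and $G\in\PP_z(\eps)$.
\item[\rm(iii)] There is $\eps>0$ such that $\Er G>0$ for all $z\in\bdry S_F$ and $G\in\PP_z(\eps)$.
\item[\rm(iv)] $\Er F>0$, and $\inf_{z\in\bdry S_F}\beta(w_{z,\eps})>0$ for some $\eps>0$.
\end{itemize}
If {\rm(i)} holds, then any $c\in(0,\tau)$ can be used in {\rm(ii)}, with a suitable $\eps$.
\end{theorem}

All three theorems rest on the two estimates of the next subsection.

\subsection{Lower and Upper Estimates for Perturbed Systems}

At a point $x$ with $g(x)>0$, the active indices of $G$ need not be active for $F$, and they need not form an admissible pair with $x$. So the nominal quantities give no direct bound on the slope of $g$ at $x$. We instead compare $g$, on a ball around $x$, with a one-parameter family of convex systems obtained by moving the right-hand sides in \eqref{sys}. For a suitable value of the parameter, the approximate minimizers do produce admissible pairs.

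\begin{proposition}\label{low}
Let $F$ be a convex system with $S_F\neq\emptyset$, let $w$ be an $\eps$-tolerance, and let $G\in\PP(w,\eps)$. Let $x_0\notin S_G$ and $U:=\{y:\|y-x_0\|<\dd(x_0,S_G)\}$. Suppose that, for some real number $\mu>\eps$,
\begin{itemize}
\item[\rm(a)] $\mu\,\dd(y,S_F)\le[f(y)]_+$ for all $y\in U$;
\item[\rm(b)] $\theta(y,J)\le-\mu$ for every $w$-admissible pair $(y,J)$ with $y\in U$.
\end{itemize}
Then $g(x_0)\ge(\mu-\eps)\,\dd(x_0,S_G)$. In particular, $S_G\ne\emptyset$.
\end{proposition}

\begin{proof}
Assume the contrary, and choose $c\in(0,\mu-\eps)$ with $g(x_0)<c\,\dd(x_0,S_G)$.

\emph{Step 1: a ball on which $g$ is bounded away from zero.} Ekeland's principle for $[g]_+$ gives a point $x$ with
\begin{equation}\label{ek}
[g(x)]_++c\|x-x_0\|\le g(x_0),\qquad [g(y)]_+\ge[g(x)]_+-c\|y-x\|\quad(y\in\X).
\end{equation}
The first inequality shows that $x\in U$, so $g(x)>0$. Fix $\lambda\in(c+\eps,\mu)$, and then $R$ with
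\[
\frac{g(x)}{\lambda-\eps}<R<\frac{g(x)}{c}.
\]
Let $B$ be the closed ball with center $x$ and radius $R$. By \eqref{ek},
\[
B\subseteq U\quad\text{and}\quad g\ge\eta:=g(x)-cR>0\ \text{ on }B.
\]
Put
\[
p_t:=g_t-f_t,\qquad q_t:=f_t(x)-\lambda R,\qquad s_0:=[w(x)-\eps R]_+ .
\]
Then $q_t\le g(x)-p_t(x)-\lambda R<-p_t(x)-\eps R$. Since $p_t$ and $w$ are $\eps$-Lipschitz and $|p_t|\le w$, it follows that
\begin{equation}\label{q}
q_t\le-p_t(y)\quad\text{and}\quad q_t<s_0\le w(y)\qquad(t\in T,\ y\in B).
\end{equation}
Taking $t\in T_f(x)$, we get $f(x)-\lambda R=\max_tq_t<s_0$.

\emph{Step 2: $\inf_Bf<s_0$.} Suppose that $f\ge s_0$ on $B$.

If $s_0>0$, then $f(x)>0$, and (a) gives $u\in S_F$ with $\lambda\|u-x\|<f(x)$. This $u$ lies outside $B$. The point $y\in[x,u]$ with $\|y-x\|=R$ satisfies
\[
f(y)\le\Big(1-\frac{R}{\|u-x\|}\Big)f(x)<f(x)-\lambda R<s_0,
\]
which is a contradiction.

If $s_0=0$, then $f(x)<\lambda R$, and (a) gives $u\in S_F$ with $\|u-x\|<R$. Thus $f(u)=0$ and $u$ is a local minimizer of $f$, so $\gamma(u)\ge0$. On the other hand, $w(u)\ge g(u)-f(u)>0$. Hence $(u,T_f(u))$ is admissible, which contradicts (b).

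\emph{Step 3: choice of the right-hand sides.} For $s\in\R$, let
\[
\psi_s(y):=\max_{t\in T}\big(f_t(y)-\max\{q_t,s\}\big),\qquad m(s):=\inf_B\psi_s .
\]
Each $\psi_s$ is convex and continuous, hence bounded below on $B$. Also $|m(s)-m(s')|\le|s-s'|$. Since $\psi_{s_0}=f-s_0$, Step 2 gives $m(s_0)<0$.

If $y\in B$ and $s\le-w(y)$, then $\max\{q_t,s\}\le-p_t(y)$ for all $t$, by \eqref{q}. Therefore
\begin{equation}\label{imp}
y\in B,\quad s\le-w(y)\quad\Longrightarrow\quad\psi_s(y)\ge g(y)\ge\eta .
\end{equation}
As $w$ is bounded on $B$, we have $m(s)\ge\eta$ for all sufficiently negative $s$. By continuity, there is $s<s_0$ with $m(s)=0$. Fix this $s$ and write
\[
\psi:=\psi_s,\qquad b_t:=\max\{q_t,s\},\qquad \nu:=\min\Big\{\eta,\ s_0-\max_tb_t\Big\}>0 .
\]

Let $y\in B$ satisfy $\psi(y)<\nu$, and let $J:=\{t:f_t(y)-b_t=\psi(y)\}$. This set is nonempty and compact. We have
\[
f(y)\le\psi(y)+\max_tb_t<s_0\le w(y).
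\]
Moreover, \eqref{imp} forces $s>-w(y)$. Since $\psi(y)\ge0$, we get $f_t(y)\ge b_t\ge s>-w(y)$ for $t\in J$. Hence $(y,J)$ is admissible. Applying \eqref{max} to the system $(f_t-b_t)$ and using (b), we obtain
\begin{equation}\label{slope}
\inf_{\|h\|=1}d^+\psi(y,h)\le-\mu\qquad\text{whenever }y\in B\text{ and }\psi(y)<\nu .
\end{equation}

\emph{Step 4: the contradiction.} Since $b_t\ge q_t$, we have $\psi(x)\le\lambda R$. Take $\lambda'\in(\lambda,\mu)$ and $\kappa\in(0,1)$ with $\kappa\lambda'R\le\nu$. Because $\inf_B\psi=0$, there is $u\in B$ with $\psi(u)<\kappa(\lambda'-\lambda)R$. By convexity, $u':=(1-\kappa)u+\kappa x$ satisfies
\[
\psi(u')<\kappa\lambda'R\quad\text{and}\quad\|u'-x\|\le(1-\kappa)R .
\]
Apply Ekeland's principle to $\psi$ on $B$, starting from $u'$, with constant $\lambda'$. The resulting point $y$ satisfies $\psi(y)+\lambda'\|y-u'\|<\kappa\lambda'R$. As $\psi(y)\ge0$, this gives $\psi(y)<\nu$ and $\|y-x\|<R$. Since $y$ is interior to $B$, the second Ekeland inequality yields $d^+\psi(y,h)\ge-\lambda'$ for every unit vector $h$. This contradicts \eqref{slope}.
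\end{proof}

Conversely, each admissible pair produces a perturbation with a small modulus. Convexity is not needed here.

\begin{proposition}\label{up}
Let $F$ be any system, $w$ an $\eps$-tolerance and $(x,J)$ a $w$-admissible pair. For every real $c>[-\theta(x,J)-\eps]_+$, there is $G\in\PP(w,\eps)$ with $0<g(x)\le c\,\dd(x,S_G)$.
\end{proposition}

\begin{proof}
Define
\begin{equation}\label{ab}
a:=\max\Big\{f(x),-\min_{t\in J}f_t(x)\Big\},\qquad b_t:=\max\{f_t(x),-a\},\qquad \omega:=\frac{w(x)-a}{3}.
\end{equation}
Then $0\le a<w(x)$ and $|b_t|\le a$. Also $b_t\ge f_t(x)$ for all $t$, with equality on $J$. Choose $r>0$ such that $(c+\eps)r\le\omega$ and $\varphi_{x,J}(y)\ge-(c+\eps)\|y-x\|$ on $\BB(x,r)$. Let
\[
\ell_t(y):=cr-b_t+\eps\|y-x\| .
\]
Since $\Lip(w)\le\eps$,
\begin{equation}\label{ell}
\ell_t\ge|w-w(x)|-a\ge-w\ \text{ on }\X,\qquad \ell_t\le a+\omega\le w-\omega\ \text{ on }\BB(x,r).
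\end{equation}
Hence $g_t:=f_t+\min\{w,\ell_t\}$ defines a member $G$ of $\PP(w,\eps)$, and $g_t=f_t+\ell_t$ on $\BB(x,r)$. This last identity gives $g(x)=cr$ and
\[
g(y)\ge cr+\varphi_{x,J}(y)+\eps\|y-x\|\ge c\,(r-\|y-x\|)>0\qquad(y\in\BB(x,r)).
\]
Thus $\dd(x,S_G)\ge r=g(x)/c$.
\end{proof}

\subsection{Proofs of Theorems \ref{thG}, \ref{thL} and \ref{thQ}}

\begin{proof}[Proof of Theorem \ref{thG}]
Let $\mu:=\min\{\Er F,\beta(w)\}<+\infty$. If $\mu\le\eps$, the first inequality in \eqref{two} is trivial. Otherwise (a) and (b) of Proposition \ref{low} hold on all of $\X$, and that proposition gives the inequality. The second inequality follows from Proposition \ref{up}.

Suppose that $w>0$ on $\bdry S_F$. Then $(z,T_f(z))$ is admissible for every $z\in\bdry S_F$. By \eqref{known}, $\beta(w)\le\tau_F\le\Er F$, so the two bounds in \eqref{two} coincide.

Suppose that $w\ge\eps\,\dd(\cdot,S_F)$. It remains to show that $\inf_G\Er G\le[\Er F-\eps]_+$. If $\Er F=0$, take $G=F$. Otherwise let $0\le\eps'\le\eps$ with $\eps'<\Er F$, and put
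\begin{equation}\label{dist}
g_t:=f_t-\eps'\dd(\cdot,S_F).
\end{equation}
Then $G\in\PP(w,\eps)$, $S_G=S_F$ and $\Er G=\Er F-\eps'$. Taking the infimum over $\eps'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thL}]
Write $w:=w_{z,\eps}$. Let $\eps<\mu<\min\{\Er F(z),\beta_{\rm loc}\}$. Then (a) and (b) of Proposition \ref{low} hold on some ball $\BB(z,2r)$. Let $G\in\PP_z(\eps)$ and $x_0\in\BB(z,r)\setminus S_G$. Since $z\in S_G$, the set $U$ lies in $\BB(z,2r)$. Hence $\Er G(z)\ge\mu-\eps$, which proves the inequality ``$\ge$''.

Next let $0\le\eps'\le\eps$ with $\eps'<\Er F(z)$. For the system \eqref{dist}, the sets $S_G$ and $S_F$ agree near $z$, and so do their distance functions. Thus $\Er G(z)=\Er F(z)-\eps'$. Together with the choice $G=F$, this shows that the infimum is at most $[\Er F(z)-\eps]_+$.

Finally, let $c>[\beta_{\rm loc}-\eps]_+$. We construct $G\in\PP_z(\eps)$ with $\Er G(z)\le c$. Choose admissible pairs $(x_k,J_k)$ with $x_k\to z$ and $-\theta(x_k,J_k)-\eps<c$. Let $\omega_k$, $r_k$ and $\ell^k_t$ be the corresponding objects from the proof of Proposition \ref{up}. By \eqref{ell},
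\begin{equation}\label{ellk}
\ell^k_t\ge\max\{w-2w(x_k),\ 3\omega_k-w\}\quad\text{on }\X.
\end{equation}
Since $w(x_k)\to0$, we may pass to a subsequence such that $2w(x_j)\le\omega_k$ whenever $j>k$. Define
\[
g_t:=f_t+\min\Big\{w,\ \inf_k\ell_t^k\Big\}.
\]
By \eqref{ellk}, the finite minima $\min\{w,\ell^1_t,\dots,\ell^n_t\}$ converge uniformly on $T\times\X$. So $G$ is continuous, and $G\in\PP_z(\eps)$.

On $\BB(x_k,r_k)$ we have $\ell^k_t\le w-\omega_k$. For $j>k$, \eqref{ellk} gives $\ell^j_t\ge w-\omega_k\ge\ell_t^k$ on this ball. For $j<k$, we have $w\le2w(x_k)\le\omega_j$ on this ball, so $\ell^j_t\ge3\omega_j-w\ge w\ge\ell^k_t$ there. Hence $g_t=f_t+\ell^k_t$ on $\BB(x_k,r_k)$. As in Proposition \ref{up}, this implies $0<g(x_k)\le c\,\dd(x_k,S_G)$ for every $k$. Therefore $\Er G(z)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thQ}]
Note that $\beta(w_{z,\eps})$ is nonincreasing in $\eps$.

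(i)$\Rightarrow$(iv). By \eqref{known}, $\Er F\ge\tau$, and $|\gamma|\ge\tau$ outside $\inte S_F$. Fix $\kappa\in(0,\tau)$. We claim that
\begin{equation}\label{claim}
\inf_{z\in\bdry S_F}\beta(w_{z,\eps})\ge\kappa\quad\text{for all small }\eps>0.
\end{equation}
If not, there are $\eps_k\downarrow0$, $z_k\in\bdry S_F$ and $w_{z_k,\eps_k}$-admissible pairs $(x_k,J_k)$ with $\theta(x_k,J_k)>-\kappa$. Put $r_k:=\|x_k-z_k\|$, which is positive by \eqref{adm}. From \eqref{theta} and \eqref{adm},
\[
f(x_k)<\eps_kr_k\quad\text{and}\quad f(y)+\kappa\|y-x_k\|\ge-\eps_kr_k\quad(y\in\X).
\]
Apply Ekeland's principle to $f+\kappa\|\cdot-x_k\|$, starting from $x_k$, with constant $\sqrt{\eps_k}$. We obtain $y_k$ with
\[
\|y_k-x_k\|\le2\sqrt{\eps_k}\,r_k,\qquad |f(y_k)|\le(\eps_k+2\kappa\sqrt{\eps_k})\,r_k,\qquad\gamma(y_k)\ge-\kappa-\sqrt{\eps_k}.
\]
Thus $y_k\neq z_k$ for large $k$, and $f(y_k)/\|y_k-z_k\|\to0$. Since also $\gamma(y_k)\le-f(y_k)/\|y_k-z_k\|$, we get $\limsup_k|\gamma(y_k)|\le\kappa<\tau$. So $y_k\in\inte S_F$ for large $k$, and (i) is contradicted. This proves \eqref{claim}.

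(iv)$\Rightarrow$(ii). Decrease $\eps$ and apply Theorem \ref{thG}. Using \eqref{claim} with $\kappa\in(c,\tau)$, the same argument proves the last assertion of the theorem.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(iv). The choice $G=F$ gives $\Er F>0$. Let $z\in\bdry S_F$ and $w:=w_{z,\eps}$. We show that $\beta(w)\ge\eps$. Suppose instead that $(x,J)$ is admissible and $\theta(x,J)>-\eps$. With $a$ and $b_t$ as in \eqref{ab}, the convex function $\psi:=\max_t(f_t-b_t)$ vanishes at $x$. Put
\[
\alpha:=\inf_{y\ne x}\frac{\psi(y)}{\|y-x\|}=\liminf_{y\to x,\ y\ne x}\frac{\psi(y)}{\|y-x\|}.
\]
Since $\psi\ge\varphi_{x,J}$, we have $\alpha>-\eps$. Since $\psi(z)\le a<\eps\|z-x\|$, we have $\alpha<\eps$. The function
\[
\pi(y):=-\alpha\|y-x\|+(\eps-|\alpha|)\Big(\sqrt{1+\|y-x\|^2}-1\Big)
\]
is therefore $\eps$-Lipschitz, and
\[
g_t:=f_t+\max\big\{-w,\ \min\{w,\pi-b_t\}\big\}
\]
defines a member $G$ of $\PP_z(\eps)$. As $|b_t|\le a<w(x)$, we have $g=\psi+\pi$ near $x$. Hence $x$ is an isolated point of $S_G$, and $\liminf_{y\to x}g(y)/\|y-x\|=0$. So $\Er G=0$, contrary to (iii).

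(iv)$\Rightarrow$(i). Let $\mu:=\min\{\Er F,\inf_z\beta(w_{z,\eps})\}>0$. For sequences as in (i), the pair $(y_k,T_f(y_k))$ is $w_{z_k,\eps}$-admissible for large $k$, and then $|\gamma(y_k)|\ge\mu$. It remains to prove that $\tau_F>0$. By admissibility again,
\begin{equation}\label{star}
\gamma(y)\le-\mu\quad\text{whenever } f(y)=0\text{ and }(\bdry S_F)\setminus\{y\}\ne\emptyset .
\end{equation}
If $\bdry S_F$ has at least two points, this gives $\tau_F\ge\mu$. Otherwise $\bdry S_F=\{z\}$, and we must exclude $\gamma(z)=0$. In that case $f\ge0$, so every $y\in S_F$ satisfies $f(y)=0$ and $\gamma(y)\ge0$. By \eqref{star}, $S_F=\{z\}$. Then $\Er F=\gamma(z)=0$, a contradiction.
\end{proof}

\begin{example}\label{parab}
Let $\X=\R$, let $T$ be a singleton, and take $f(x)=x^2-1$ and $z=1$. Then $\Er F=2$, and Theorem \ref{thQ}(i) holds with $\tau=2$. For $0<\eps\le1$, the $w_{z,\eps}$-admissible points are those with $|x+1|<\eps$. So $\beta(w_{z,\eps})=2-2\eps$, and
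\[
\inf_{G\in\PP_z(\eps)}\Er G=[2-3\eps]_+ .
\]
In this example convex perturbations attain the value to first order. For small $\eps$, let $\xi:=\frac12\big(\eps-\sqrt{4-4\eps+5\eps^2}\big)$. Define $g$ by $g(1)=0$ and
\[
g'(y)=2y+\eps\ \ (y\le\xi),\qquad g'(y)=2\xi+\eps\ \ (\xi\le y\le\xi+\eps),\qquad g'(y)=2y-\eps\ \ (y\ge\xi+\eps).
\]
Then $g$ is convex, $\Lip(g-f)=\eps$ and $g(\xi)=0$. Hence
\[
\Er G\le|g'(\xi)|=2-3\eps+O(\eps^2).
\]
So the natural guess $c=\tau-\eps$ is too large, even under (R1)--(R3).
\end{example}

\subsection{The Boundary Condition and Nonconvex Systems}

The condition $\tau_F>0$ alone does not imply Theorem \ref{thQ}(ii). In \cite[Remark 3.2]{WTY25} it is asked whether this condition characterizes some other type of stability of global error bounds. For continuous data it does: one only has to bound the perturbations by a suitable positive function as well.

\begin{corollary}\label{fine}
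Let $F$ be a convex system with $\emptyset\ne S_F\ne\X$. Then $\tau_F>0$ if and only if there are $c,\eps>0$ and a continuous function $v:\X\to(0,+\infty)$ such that $\Er G\ge c$ whenever $z\in\bdry S_F$, $G\in\PP_z(\eps)$ and $|g_t-f_t|\le v$ for all $t$.
\end{corollary}

\begin{proof}
Assume that such $c$, $\eps$ and $v$ exist. Then $\Er F\ge c$, and the function $v_\eps$ in \eqref{env} is positive. Let $f(y)=0$ and $z\in(\bdry S_F)\setminus\{y\}$. The pair $(y,T_f(y))$ is admissible for $w:=\min\{v_\eps,w_{z,\eps}\}$, so \eqref{two} gives $\gamma(y)\le-c$. Thus \eqref{star} holds with $\mu=c$, and the argument following \eqref{star} gives $\tau_F>0$.

Conversely, let $0<\eps<\mu<\tau_F$. If $\gamma(z)>0$ at some boundary point $z$, then $S_F=\{z\}$. Every $G\in\PP_z(\eps)$ then satisfies $g\ge(\mu-\eps)\|\cdot-z\|$, and any $v$ will do.

Otherwise $\gamma<-\mu$ on $\bdry S_F$. Then $f$ takes negative values, so $f<0$ on $\inte S_F$ by convexity. It follows that the Lipschitz function
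\[
\chi(x):=\min\Big\{1,\ \sup_{y\in\X}\big(-f(y)-\mu\|y-x\|\big)\Big\}
\]
is positive on $S_F$. Hence $v:=\max\{\chi,f\}$ is continuous and positive on $\X$.

Let $(x,J)$ be $v_\eps$-admissible. Then $f(x)<v(x)$, so $v(x)=\chi(x)$ and $\min_{t\in J}f_t(x)>-\chi(x)$. Thus some $y$ satisfies
\[
f(y)+\mu\|y-x\|<\min_{t\in J}f_t(x),
\]
and \eqref{theta} gives $\theta(x,J)<-\mu$. Therefore $\beta(v_\eps)\ge\mu$. By \eqref{known} and \eqref{two}, $\Er G\ge\mu-\eps$ for every $G\in\PP(v_\eps,\eps)$.
\end{proof}

Primal criteria for nonconvex systems are proposed as future work in \cite[Section 5]{WTY}. For such systems $\beta$ still determines the exact radius of uniform stability under Lipschitz perturbations.

\begin{theorem}\label{thN}
Let $F$ be any system, let $z\in S_F$, and put $\rho:=\sup\{\eps\ge0:\beta(w_{z,\eps})\ge\eps\}$. If $0\le\eps<\rho$, then $\Er G\ge\rho-\eps$ for all $G\in\PP_z(\eps)$. If $\eps>\rho$, then $\inf_{G\in\PP_z(\eps)}\Er G=0$.
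\end{theorem}

\begin{proof}
If $\eps>\rho$, then $\beta(w_{z,\eps})<\eps$, and Proposition \ref{up} applies with every $c>0$.

Now let $\eps<\rho$ and $G\in\PP_z(\eps)$. Suppose that $\Er G<c$ and $c+\eps<\eps'<\rho$. Choose $x_0$ with $0<g(x_0)<c\,\dd(x_0,S_G)$, and then $x$ as in \eqref{ek}. Since $z\in S_G$,
\[
0<g(x)<c\big(\dd(x_0,S_G)-\|x-x_0\|\big)\le c\|x-z\| .
\]
With $J:=\{t:g_t(x)\ge0\}$, the pair $(x,J)$ is therefore $w_{z,\eps'}$-admissible. For $y$ near $x$, we have $g(y)>0$ and the maximum defining $g(y)$ is attained in $J$. Hence
\[
-c\|y-x\|\le g(y)-g(x)\le\varphi_{x,J}(y)+\eps\|y-x\| .
\]
So $\beta(w_{z,\eps'})\le c+\eps<\eps'$. Since $\beta(w_{z,\cdot})$ is nonincreasing, this contradicts $\eps'<\rho$.
\end{proof}

\begin{remark}
Formula \eqref{exact} does require $F$ to be convex. Take $f(x)=\max\{x,\min\{2x,1\}\}$ on $\R$, with $\eps=0$ and $w\equiv\frac12$. Then $\Er F=\beta(w)=1$. However, for $g=f-\frac12$, the point $x=1$ shows that $\Er G\le\frac23$.
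\end{remark}

\section{Hoffman's Constants of Perturbed Semi-infinite Linear Systems}

Let $a^*:T\to\X^*$ and $b:T\to\R$ be continuous, and let $f_t(x):=\langle a^*(t),x\rangle-b(t)$. Assume that $\emptyset\ne S_F\ne\X$. As in \cite{WTY}, we call $\sigma(a^*,b):=\Er F$ the Hoffman constant. The minimax values no longer depend on $x$:
\[
\theta(J)=\inf_{\|h\|=1}\max_{t\in J}\langle a^*(t),h\rangle .
\]
Thus $\beta(w)$ is the infimum of $-\theta(J)$ over the sets $J$ that occur in $w$-admissible pairs. Expressing Hoffman's constants through subsystems is a well established idea; see \cite{AC,PVZ,CCP}. Theorem \ref{thG} tells us which subsystems matter for a given size of perturbation.

\begin{theorem}\label{thH}
For $z\in S_F$ and $\eps,\delta\ge0$, let $\mathcal D(z,\eps,\delta)$ be the set of continuous data $(\tilde a^*,\tilde b)$ such that, for all $t\in T$,
\[
\|\tilde a^*(t)-a^*(t)\|\le\eps,\qquad\big|\langle\tilde a^*(t)-a^*(t),z\rangle-\tilde b(t)+b(t)\big|\le\delta .
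\]
\begin{itemize}
\item[\rm(a)] Let $w:=\delta+\eps\|\cdot-z\|$. Every $(\tilde a^*,\tilde b)\in\mathcal D(z,\eps,\delta)$ satisfies
\[
\sigma(\tilde a^*,\tilde b)\ge\big[\min\{\sigma(a^*,b),\beta(w)\}-\eps\big]_+ .
\]
For $\eps=0$, the right-hand side is the exact infimum.
\item[\rm(b)] The Hoffman constant is bounded away from zero on $\bigcup_{z\in\bdry S_F}\mathcal D(z,\eps,0)$ for some $\eps>0$ if and only if $\sigma(a^*,b)>0$ and $\inf_{z\in\bdry S_F}\beta(w_{z,\eps})>0$ for some $\eps>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The data in $\mathcal D(z,\eps,\delta)$ define systems in $\PP(w,\eps)$, and they define all such systems when $\eps=0$. So (a) follows from Theorem \ref{thG}.

Sufficiency in (b) is the implication (iv)$\Rightarrow$(ii) of Theorem \ref{thQ}. For necessity, observe that the union contains all the systems $f_t+\eps\langle u^*,\cdot-z\rangle$ with $\|u^*\|\le1$ and $z\in\bdry S_F$. By \cite[Theorem 3.2, (iii)$\Rightarrow$(i)]{WTY}, a common positive lower bound for their moduli implies statement (i) of Theorem \ref{thQ}. Statement (iv) follows.
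\end{proof}

In the next two examples $\R^2$ carries the Euclidean norm. The first shows that the worst modulus can jump, and that the jump can be caused by constraints which are inactive at the point concerned.

\begin{example}
Consider the four constraints $\pm x_1\le1$, $\pm x_2\le1$. We have $\theta(J)=-1$ for a single side and $\theta(J)=-1/\sqrt2$ for two adjacent sides, while $\theta(J)\ge0$ if $J$ contains two opposite sides. By \eqref{known}, $\sigma(a^*,b)=1/\sqrt2$.

Let $z=(1,0)$. Suppose that $(x,J)$ is $w_{z,\eps}$-admissible and that $J$ contains both constraints on $x_i$. Let $x_j$ be the other coordinate, and put $r:=\|x-z\|$. Then $1+|x_i|<\eps r$ and $|x_j|<1+\eps r<2\eps r$. Hence
\[
r\le1+|x_i|+|x_j|<3\eps r,
\]
so $\eps>\frac13$. Conversely, if $\eps>\frac13$, then $x=(-2,0)$ and the two constraints on $x_2$ form an admissible pair. Therefore
\[
\inf_{G\in\PP_z(\eps)}\Er G=
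\begin{cases}
1/\sqrt2-\eps,&0\le\eps\le1/3,\\
0,&\eps>1/3.
\end{cases}
\]
For an arbitrary boundary point $z$, the same estimate gives $r<4\eps r$. So the criterion in Theorem \ref{thH}(b) holds. The sufficient condition of \cite[Theorem 4.1(a)]{WTY} fails here, because $\theta(J)=0$ for a pair of opposite sides.
\end{example}

\begin{example}
Consider the strip $\pm x_2\le1$, and let $z=(0,1)$. For any $\eps>0$, the pair $((N,0),T)$ is $w_{z,\eps}$-admissible when $N$ is large, and $\theta(T)=0$. So the criterion in Theorem \ref{thH}(b) fails. Indeed, for $s>0$ the system $sx_1\pm x_2\le1$ has Hoffman constant at most $s$, as the point $(2/s,0)$ shows. Yet $\theta(T_f(x))=-1$ at every boundary point $x$. Thus a test using only the active sets at boundary points, as stated in the arXiv version of \cite[Theorem 4.1]{WTY25}, is not sufficient.
\end{example}

\section{Concluding Remarks and Open Questions}

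For semi-infinite convex systems, the worst global and local error bound moduli under independent Lipschitz perturbations are given exactly by the nominal modulus and by minimax problems over nearly active constraints. No relation between the nominal and perturbed active index sets is needed.

Two limitations should be noted. First, when $\eps>0$, exactness refers to the whole class \eqref{class}. If the perturbed system is required to be convex or linear, our formulas remain valid lower bounds, but we do not claim that they are attained. Example \ref{parab} only shows first-order sharpness in one case, and we leave the exact constants for these subclasses open. Second, Theorem \ref{thL} concerns Lipschitz perturbations, whereas \cite[Theorem 3.1]{WTY} concerns convex systems whose active constraints differ from the nominal ones by calm terms. Neither class contains the other, so the two local results complement each other. In the global case, our class contains that of \cite[Theorem 3.2]{WTY}.

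\end{document}
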